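# Exactly When Fairness Interventions (Dis)Incentivize Strategic Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness constraint changes who is accepted, and therefore how much individuals gain from gaming a classifier. Zhang et al. (2022) studied this effect in a Stackelberg game and gave sufficient conditions, for two groups and threshold policies, under which fairness raises or lowers manipulation. We give necessary and sufficient conditions for any number of groups, general feature spaces and all randomized policies, under a weaker convexity condition on costs. Each group has an interval of acceptance rates, its *window*. Fairness lowers manipulation in every group, for some population composition, if and only if the union of the windows is disconnected. We also determine when it can raise manipulation in every group, and identify all compositions that produce each outcome. The first criterion remains exact for threshold policies, even when utilities have several peaks. For equal opportunity, we show that our convexity condition cannot be weakened.

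## 1. Introduction

Applicants for a job, a loan or a place at a university can often pay to look more qualified than they are. Whether this is worthwhile depends on the acceptance rule. A regulator who requires equal treatment of social groups changes that rule, and so may encourage or discourage cheating without intending to.

Zhang et al. (2022) formalized this question in a game where unqualified individuals can pay a random cost to draw their features from the qualified distribution. Their main results (their Theorems 6.2–6.4) concern two groups and threshold policies. When the utility from each group has a single peak, they show that fairness can move the groups in opposite directions or disincentivize both. The conditions are sufficient only, and involve unspecified cutoffs on qualification rates and group sizes. When a utility has several peaks, they show that both thresholds may move the same way, and that two majority-qualified groups may both be incentivized.

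In this paper, we ask exactly when each outcome occurs. We let the decision maker use any policy, and then determine which conclusions survive the restriction to thresholds.

Our contributions are the following.

1. We solve the game over all policies (Sec. 4). The optimal fair policy mixes a threshold test with a coin flip, so that the benefit of manipulation stays below a cap.
2. We characterize the impact of fairness on $K$ groups (Sec. 5).
   - We give exact conditions for each group to be (dis)incentivized, and for all groups to move together. At most $2K-1$ of the $2^K$ patterns occur as group sizes vary, and this is tight (Thm. 5.1).
   - We decide, without knowledge of the costs, whether fairness could disincentivize every group (Thm. 5.2).
   - We show that our convexity condition on costs is necessary under equal opportunity (Thm. 5.3).
3. We return to threshold policies (Sec. 6).
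   - The conditions for disincentivizing every group are unchanged, however many peaks the utilities have (Thm. 6.1).
   - For two groups with single-peaked utilities we give exact cutoffs (Thm. 6.2). With several peaks, the effect on a group can switch arbitrarily often as group sizes vary (Thm. 6.3).
4. We work out closed-form examples, including Gaussian features (Sec. 8).

## 2. Related Work

Strategic classification was formulated as a Stackelberg game by Hardt et al. (2016a). We use the imitative model of Zhang et al. (2022). For thresholds, they already observed that the manipulation probability is single-peaked, used the second threshold with the same manipulation probability as the optimal one, and rearranged the utility as in our Eqn. (1). Xie et al. (2024) added genuine improvement to this model and studied decision makers who reweight their objective. Alhanouti & Naghizadeh (2025) studied fair thresholds when manipulation and improvement give random boosts to a score. Both works use threshold policies.

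Other work on fairness under strategic response considers fairness reversal (Estornell et al., 2021), disparities in manipulation cost (Keswani & Celis, 2022), individual fairness (Zuo & Khalili, 2026; Lv et al., 2026) and the stakes of classification (Penn & Patty, 2026). We know of no earlier necessary and sufficient condition for the question studied here.

Our method is closest to that of Liu et al. (2018). In a model without manipulation, they write utility and group outcomes as concave functions of the selection rate, identify the interval of rates that improve on the unconstrained outcome, and move the fair rate by varying group sizes. We borrow this approach. It does not apply directly, because under manipulation the utility of a threshold need not even be single-peaked.

Mixing a threshold with a constant classifier to reach points below the ROC curve follows Hardt et al. (2016b). The gap between true and false positive rates acts as the incentive in Coate & Loury (1993) and Jung et al. (2020). Braverman & Garg (2020) and Frankel & Kartik (2022) show in other models that randomizing, or underusing manipulable data, can help the decision maker. Penn & Patty (2025) optimize over all classifiers for a single population that may comply or cheat, and find that single thresholds need not be optimal.

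## 3. Problem Formulation

There are $K\ge2$ groups $\mathcal G_1,\dots,\mathcal G_K$, written $\mathcal G_a,\mathcal G_b$ when $K=2$. A *composition* is a vector $n$ of positive population shares. A fraction $\alpha_s\in(0,1)$ of $\mathcal G_s$ is qualified. Features lie in an arbitrary measurable space, with law $P_s^1$ for the qualified and $P_s^0$ for the unqualified. We assume that these two laws have the same null sets.

A policy $\pi_s$ maps features to acceptance probabilities. Its *true positive rate* and *manipulation benefit* are
$$t=\int\pi_s\,dP_s^1,\qquad z=\int\pi_s\,dP_s^1-\int\pi_s\,dP_s^0 .$$

**Best response.** Before features are realized, an unqualified individual may pay a private cost to draw them from $P_s^1$. Acceptance is worth $1$, so the manipulation probability is $F_s(z)$, where $F_s$ is the cost CDF. We take $F_s$ to be continuous, zero on $(-\infty,0]$, and strictly increasing from there until it reaches $1$. (Zhang et al. implicitly use strict monotonicity when they compare manipulation probabilities.) An unqualified individual is then accepted with probability $t-R_s(z)$, where
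$$R_s(z)=z\,(1-F_s(z)).$$

**Optimal (fair) policy.** The decision maker gains $u_+>0$ from each qualified acceptance and loses $u_->0$ from each unqualified one. Its utility from $\mathcal G_s$ is
$$U_s=A_st+B_sR_s(z),\qquad B_s=u_-(1-\alpha_s),\quad A_s=u_+\alpha_s-B_s. \tag{1}$$
The group is *majority-qualified* if $A_s>0$ and *majority-unqualified* if $A_s<0$. As in the theorems we improve, we assume $A_s\neq0$.

A fairness constraint requires the *rate* $q=t-w_s(z)$ to be the same in every group. In terms of the rate,
$$U_s=A_sq+G_s(z),\qquad G_s(z)=k_sz-m_szF_s(z). \tag{2}$$
We consider three constraints. Here $\kappa_s=\alpha_s(1-\alpha_s)(u_++u_-)$.

| Constraint | Rate | $w_s(z)$ | $(k_s,m_s)$ |
|---|---|---|---|
| `EqOpt` | true positive rate | $0$ | $(B_s,B_s)$ |
| `DP` | selection rate before manipulation | $(1-\alpha_s)z$ | $(\kappa_s,B_s)$ |
| `DP+` | selection rate after manipulation | $(1-\alpha_s)R_s(z)$ | $(\kappa_s,\kappa_s)$ |

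The first two, equal opportunity and demographic parity, are those of Zhang et al.

**The Stackelberg game.** The decision maker commits to policies maximizing $\sum_sn_sU_s$, with or without the constraint, and individuals then respond. Among policies for a group with equal rate and equal utility, it takes one with the least $z$.

Let $p_s^{\mathrm{UN}}$ and $p_s^{\mathcal C}$ be the manipulation probabilities without and with the constraint $\mathcal C$. Fairness *incentivizes* $\mathcal G_s$ if $p_s^{\mathcal C}>p_s^{\mathrm{UN}}$, and *disincentivizes* it if $p_s^{\mathcal C}<p_s^{\mathrm{UN}}$.

## 4. Optimal strategic (fair) policies

**Feasible policies.** Let $\Delta_s(t)$ be the largest benefit of a policy with true positive rate $t$, and let $\overline\Delta_s=\max_t\Delta_s(t)$. By the Neyman–Pearson lemma, $\Delta_s(t)$ is attained by thresholding the likelihood ratio, with randomization at ties. We call such a test a *threshold policy*. Mixing it with the constant policy $t$ attains every $z\in[0,\Delta_s(t)]$.

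Define the *cap* $r_s$ as the least maximizer of $G_s$ on $[0,\overline\Delta_s]$.

**Assumption 4.1.** For each $s$, the function $zF_s(z)$ is convex on $[0,r_s]$. Either this convexity is strict, or $\Delta_s$ is strictly concave.

Zhang et al. require convexity on all of $[0,\overline\Delta_s]$. They also require a strict monotone likelihood ratio (MLR), which makes $\Delta_s$ strictly concave. Their assumptions thus imply ours. Appendix A gives common cost distributions that satisfy ours but can violate theirs. Assumption 4.1 is in force everywhere except in Thm. 5.3.

**The best policy at a given rate.** Let $V_s(q)$, $\zeta_s(q)$ and $p_s(q)$ be the utility, benefit and manipulation probability of the best policy for $\mathcal G_s$ with rate $q$.

**Lemma 4.2.** *Let $Z_s(t)=\min\{\Delta_s(t),r_s\}$. The map $Q_s(t)=t-w_s(Z_s(t))$ is an increasing homeomorphism of $[0,1]$. The best policy with rate $Q_s(t)$ has true positive rate $t$ and benefit $Z_s(t)$.*

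The decision maker therefore uses a threshold unless its benefit would exceed the cap. In that case it ignores the features with just enough probability to bring the benefit down to $r_s$. This restores concavity.

**Lemma 4.3.** *The function $H_s(q)=V_s(q)-A_sq$ is continuous and concave, vanishes at $0$ and $1$, and is constant on every interval on which it is affine. Moreover, $p_s(q)$ is a strictly increasing function of $H_s(q)$.*

Since $A_s\ne0$, it follows that $V_s$ has a unique maximizer $q_s^{\mathrm{UN}}$.

**Definition 4.4.** The *window* of $\mathcal G_s$ is $J_s=\{q:p_s(q)\ge p_s^{\mathrm{UN}}\}$. Its *strict window* is $I_s=\{q:p_s(q)>p_s^{\mathrm{UN}}\}$. A *gap* is a component of $[0,1]\setminus\bigcup_sJ_s$ with windows on both sides.

**Lemma 4.5.** *The window is an interval $[\ell_s,h_s]$, and $I_s$ is either $(\ell_s,h_s)$ or empty. We have $q_s^{\mathrm{UN}}=h_s$ if $\mathcal G_s$ is majority-qualified, and $q_s^{\mathrm{UN}}=\ell_s$ otherwise.*

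A window is computed from one group alone and does not depend on $n$.

**Threshold policies.** By the *MLR setting* we mean that the constraint is `EqOpt` or `DP` and that every $\Delta_s$ is strictly concave. This includes the setting of Zhang et al.

**Lemma 4.6.** *In the MLR setting, the threshold policy with rate $q$ has a well-defined benefit $\delta_s(q)$, which is continuous, strictly concave and independent of the costs. Moreover:*

1. *$\zeta_s=\min\{\delta_s,r_s\}$, the unconstrained optimum is a threshold policy, and $J_s=\{q:\delta_s(q)\ge\delta_s(q_s^{\mathrm{UN}})\}$.*
2. *$F_s(\delta_s(q))-p_s^{\mathrm{UN}}$ is positive on $(\ell_s,h_s)$, zero at $\ell_s$ and $h_s$, and negative elsewhere.*

## 5. Impact of fairness interventions

**Impact on incentives.** Write $V_n=\sum_sn_sV_s$. Let $\partial^-$ and $\partial^+$ denote left and right derivatives, with $\partial^-V_n(0)=+\infty$ and $\partial^+V_n(1)=-\infty$. The following is our main result.

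**Theorem 5.1.** *Let $\mathcal C$ be `EqOpt`, `DP` or `DP+`. For every composition, the probabilities $p_s^{\mathcal C}$ are unique, and every optimal fair rate lies in $[\min_sq_s^{\mathrm{UN}},\max_sq_s^{\mathrm{UN}}]$. Moreover:*

1. *$\mathcal G_s$ is disincentivized if and only if $\partial^-V_n(\ell_s)<0$ or $\partial^+V_n(h_s)>0$. It is incentivized if and only if $I_s\ne\emptyset$ and $\partial^+V_n(\ell_s)>0>\partial^-V_n(h_s)$.*
2. *All groups are disincentivized under some composition if and only if $\bigcup_sJ_s$ is disconnected. These compositions are exactly those with $\partial^+V_n(x)>0>\partial^-V_n(y)$ for some gap $(x,y)$.*
3. *All groups are incentivized under some composition if and only if the strict windows pairwise intersect, some group is majority-qualified, and some group is majority-unqualified.*
4. *Of the $2^K$ ways to label each group as incentivized or disincentivized, at most $2K-1$ occur as $n$ varies. Under `EqOpt` this bound is attained for every $K$.*

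Each inequality in parts 1 and 2 is linear in $n$, and can be checked without solving the constrained problem. For example, take two groups with differentiable $V_a,V_b$ and $0<q_a^{\mathrm{UN}}<q_b^{\mathrm{UN}}<1$. Put
$$\tau(c)=\frac{V_b'(c)}{V_b'(c)-V_a'(c)}\qquad\text{for } q_a^{\mathrm{UN}}<c<q_b^{\mathrm{UN}},$$
with $\tau(c)=1$ for $c\le q_a^{\mathrm{UN}}$ and $\tau(c)=0$ for $c\ge q_b^{\mathrm{UN}}$. Part 1 says that $\mathcal G_s$ is incentivized exactly when $\tau(h_s)<n_a<\tau(\ell_s)$, and disincentivized exactly when $n_a\notin[\tau(h_s),\tau(\ell_s)]$.

Thm. 5.1 also shows that two phenomena in Theorem 6.2 of Zhang et al. come from the restriction to thresholds. An unrestricted decision maker never moves all rates in the same direction. Nor does it incentivize all groups when all are majority-qualified, or when all are majority-unqualified.

**Impact when costs are unknown.** Manipulation costs are hard to observe. In the MLR setting, a decision maker who ignores manipulation maximizes $A_sq+k_s\delta_s(q)$. Call its optimal rate $\widehat q_s$, and let $\widehat J_s=\{q:\delta_s(q)\ge\delta_s(\widehat q_s)\}$. This interval involves no costs.

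**Theorem 5.2.** *In the MLR setting, fix the feature laws, the qualification rates and $u_\pm$. There exist cost distributions satisfying Assumption 4.1 and a composition under which all groups are disincentivized if and only if $\bigcup_s\widehat J_s$ is disconnected.*

**Necessity of the cost condition.** Every cost distribution that violates our convexity condition breaks the criterion of Thm. 5.1(2) for some features.

**Theorem 5.3.** *Let $F$ be a cost CDF, let $d\in(0,1)$, and let $r$ be the least maximizer of $z(1-F(z))$ on $[0,d]$. Suppose that $zF(z)$ is not convex on $[0,r]$. Then for every $n_a\in(0,1)$ there are two groups with cost CDF $F$ and $\overline\Delta_s\le d$ whose windows are overlapping intervals, although `EqOpt` disincentivizes both.*

## 6. Impact of restricting to thresholds

In this section we work in the MLR setting and allow only threshold policies, as Zhang et al. do. The utility at rate $q$ becomes
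$$W_s(q)=A_sq+G_s(\delta_s(q))\le V_s(q),$$
with equality when $\delta_s(q)\le r_s$. The unconstrained optimum is unchanged by Lemma 4.6, but $W_s$ may have several peaks.

**Any number of groups and peaks.** Call a rate *free* if $\delta_s\le r_s$ for every $s$ on some neighborhood of that rate in $[0,1]$.

**Theorem 6.1.** *Fix a composition and any optimal fair threshold policy.*

1. *It disincentivizes all groups if and only if the unrestricted optimal fair policy does. Hence Thm. 5.1(2) and Thm. 5.2 hold unchanged for threshold policies.*
2. *If $\ell_s$ and $h_s$ are free, then Thm. 5.1(1) also describes its effect on $\mathcal G_s$.*

Part 1 replaces Theorem 6.4 of Zhang et al. by an equivalence within their own policy class. It needs neither two groups, nor single peaks, nor a common sign of the $A_s$. Their hypotheses are one way to open a gap: they shrink one window toward a point outside the other.

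**Two groups with single peaks.** Suppose that $q_a^{\mathrm{UN}}<q_b^{\mathrm{UN}}$, and that each $W_s$ is strictly increasing before $q_s^{\mathrm{UN}}$ and strictly decreasing after it. This is the regime of Theorem 6.3 of Zhang et al. With $x<y$ ranging over $[q_a^{\mathrm{UN}},q_b^{\mathrm{UN}}]$, define
$$\Gamma(x,y)=\frac{W_b(y)-W_b(x)}{W_a(x)-W_a(y)},\qquad
\underline\rho(c)=\sup_{y>c}\min_{x\le c}\Gamma(x,y),\qquad
\overline\rho(c)=\inf_{x<c}\max_{y\ge c}\Gamma(x,y).$$
Empty suprema and maxima are $0$. Empty infima and minima are $\infty$.

**Theorem 6.2.** *In this regime, every optimal fair threshold policy incentivizes $\mathcal G_s$ if and only if*
$$\overline\rho(h_s)<n_a/n_b<\underline\rho(\ell_s).$$
*Every such policy disincentivizes $\mathcal G_s$ if and only if $n_a/n_b<\underline\rho(h_s)$ or $n_a/n_b>\overline\rho(\ell_s)$.*

**Two groups with several peaks.** In the remaining case, no bounded number of cutoffs can describe the effect on an individual group.

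**Theorem 6.3.** *Let $E_+$ and $E_-$ be any disjoint compact subsets of $(0,1)$. There are two majority-qualified groups with uniform costs, satisfying the assumptions of Zhang et al., for which every optimal `EqOpt` threshold policy*

1. *incentivizes both groups when $n_a\in E_+$;*
2. *disincentivizes $\mathcal G_a$ and incentivizes $\mathcal G_b$ when $n_a\in E_-$.*

## 7. Discussion

*Scope.* We do not characterize the outcome for costs that violate Assumption 4.1. Thm. 5.3 shows that under `EqOpt` the windows no longer decide it. We also keep binary qualifications, perfect imitation and group-dependent policies. Approximate fairness is treated in Appendix B.

*Societal impact.* By Thm. 5.2, data on unmanipulated features can be enough to refute the claim that a fairness rule will reduce cheating in every group. Less manipulation need not mean higher welfare, however. The cap is enforced by sometimes ignoring an applicant's features, which may be unacceptable in some applications. Sec. 6 covers those applications.

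## 8. Examples

**Gaussian features.** Let $P_s^0,P_s^1$ be Gaussians in any dimension, with a common covariance within the group and Mahalanobis distance $d_s>0$. The log-likelihood ratio divided by $d_s$ has law $\mathcal N(\pm d_s/2,1)$. With $\Phi$ the standard normal CDF, a threshold $\theta$ on this score gives
$$t=\Phi(d_s/2-\theta),\qquad z=\Phi(d_s/2-\theta)-\Phi(-d_s/2-\theta).$$
The benefit is even in $\theta$ and decreasing in $|\theta|$. If $\theta_s$ is the unconstrained strategic threshold, the `EqOpt` window therefore has endpoints $\Phi(d_s/2\pm|\theta_s|)$. Both of two groups are disincentivized under some composition exactly when
$$|d_a-d_b|>2\,(|\theta_a|+|\theta_b|).$$
The non-strategic threshold is $L_s/d_s$, where $L_s=\log\frac{u_-(1-\alpha_s)}{u_+\alpha_s}$. By Thm. 5.2, suitable costs and a suitable composition exist exactly when
$$|d_a-d_b|>2\left(\frac{|L_a|}{d_a}+\frac{|L_b|}{d_b}\right).$$
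Both criteria hold with or without the restriction to thresholds.

**Identical features.** If all groups have the same curve $\Delta_s$, every `EqOpt` window contains its maximizers. So `EqOpt` never disincentivizes all groups. Zhang et al. (their Proposition D.3) proved this for one majority-qualified and one majority-unqualified group.

**Exponential costs.** Let $u_+=u_-=1$, $n_a=n_b=\frac12$, $\alpha_a=\frac34$ and $\alpha_b=\frac14$. Let $\Delta_a(t)=\Delta_b(t)=t(1-t)/2$, which is possible by Claim C.1. Costs are exponential with means $\lambda_a\le\lambda_b=\frac18$.

Since $U_a\le t/2+(1-t)/8$ and $U_b\le-t/8$, the unconstrained policy accepts all of $\mathcal G_a$ and none of $\mathcal G_b$. Nobody manipulates. Under `EqOpt` the total utility is $(R_a(z_a)+3R_b(z_b))/8$, which is maximized at $z_s=\lambda_s$. Manipulation thus rises from $0$ to $1-1/e$ in both groups.

Thresholds would force $z_a=z_b$. As $\lambda_a\to0$, the optimal common benefit then tends to $\frac18$, and the manipulation probability of $\mathcal G_a$ tends to $1$.

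## References

Alhanouti, S. and Naghizadeh, P. Anticipating gaming to incentivize improvement: Guiding agents in (fair) strategic classification. arXiv:2505.05594, 2025.

Braverman, M. and Garg, S. The role of randomness and noise in strategic classification. In *FORC*, 2020.

Coate, S. and Loury, G. C. Will affirmative-action policies eliminate negative stereotypes? *American Economic Review*, 1993.

Estornell, A., Das, S., Liu, Y., and Vorobeychik, Y. Unfairness despite awareness: Group-fair classification with strategic agents. arXiv:2112.02746, 2021.

Frankel, A. and Kartik, N. Improving information from manipulable data. *Journal of the European Economic Association*, 2022.

Hardt, M., Megiddo, N., Papadimitriou, C., and Wootters, M. Strategic classification. In *ITCS*, 2016a.

Hardt, M., Price, E., and Srebro, N. Equality of opportunity in supervised learning. In *NeurIPS*, 2016b.

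Hartline, J., Mirrokni, V., and Sundararajan, M. Optimal marketing strategies over social networks. In *WWW*, 2008.

Jung, C., Kannan, S., Lee, C., Pai, M., Roth, A., and Vohra, R. Fair prediction with endogenous behavior. In *EC*, 2020.

Keswani, V. and Celis, L. E. Addressing strategic manipulation disparities in fair classification. arXiv:2205.10842, 2022.

Lariviere, M. A. and Porteus, E. L. Selling to the newsvendor: An analysis of price-only contracts. *Manufacturing & Service Operations Management*, 2001.

Liu, L. T., Dean, S., Rolf, E., Simchowitz, M., and Hardt, M. Delayed impact of fair machine learning. In *ICML*, 2018.

Lv, X., Zheng, C., Mao, Y., et al. Beyond independent manipulation: Individual fairness-aware strategic classification with peer imitation. arXiv:2606.00827, 2026.

Penn, E. M. and Patty, J. W. Classification in equilibrium: Structure of optimal decision rules. arXiv:2511.08347, 2025.

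Penn, E. M. and Patty, J. W. Revisiting fairness impossibility with endogenous behavior. arXiv:2604.06378, 2026.

Xie, T., Zuo, Z., Khalili, M. M., and Zhang, X. Learning under imitative strategic behavior with unforeseeable outcomes. arXiv:2405.01797, 2024.

Zhang, X., Khalili, M. M., Jin, K., Naghizadeh, P., and Liu, M. Fairness interventions as (dis)incentives for strategic manipulation. In *ICML*, PMLR 162:26239–26264, 2022.

Zuo, Z. and Khalili, M. M. Individual fairness in strategic classification. arXiv:2602.05084, 2026.

# Appendix

We omit the subscript $s$ when only one group is involved.

## A. Costs satisfying Assumption 4.1

Suppose that $F$ has a continuous density $f$ on the interior of its support, and that $g(z)=zf(z)/(1-F(z))$ is non-decreasing there. This is the increasing generalized failure rate condition of Lariviere & Porteus (2001), and the following argument is standard in pricing.

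Let $z^\circ=\sup\{z>0:F(z)<1,\ g(z)<1\}$. Since $R'=(1-F)(1-g)$, the function $R$ is strictly concave up to $z^\circ$ and non-increasing afterwards. If $k\le m$, then $G=(k-m)z+mR$ is also non-increasing after $z^\circ$. Hence $r\le z^\circ$, and Assumption 4.1 holds for all feature laws.

The inequality $k\le m$ always holds for `EqOpt` and `DP+`. For `DP` it holds in majority-unqualified groups, because $k-m=(1-\alpha)A$.

The condition on $g$ holds whenever the logarithm of the cost has a log-concave density. This covers gamma, Weibull and lognormal costs, and $\mathrm{Beta}(v,w)$ costs with $w\ge1$. In contrast, exponential costs with mean $\lambda$ violate the convexity assumption of Zhang et al. as soon as $\overline\Delta>2\lambda$.

## B. Additional Results

**Proposition B.1.** *Suppose that rates are only required to differ by at most $\varepsilon\ge0$. Then all groups are disincentivized under some composition if and only if some gap has length greater than $\varepsilon$.*

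**Proposition B.2.** *Under `EqOpt` or `DP+`, if the cost of $\mathcal G_s$ has a continuous non-decreasing hazard rate, then $p_s^{\mathcal C}\le1-1/e$.*

The last example of Sec. 8 shows that this bound is tight and fails for threshold policies.

## C. Proofs

### C.1. Proofs for Section 4

The curve $\Delta$ is concave because policies can be mixed, and non-negative because constant policies are allowed. It tends to $0$ at $t=0$, since $z\le t$. It tends to $0$ at $t=1$, since $z\le\int(1-\pi)\,dP^0$ and $P^0\ll P^1$. So $\Delta$ is continuous and vanishes at both ends.

The function $t-\Delta(t)$ is convex, non-negative and zero at $0$, hence non-decreasing. The function $zF(z)$ is also non-decreasing. Therefore
$$\Delta(t')-\Delta(t)\le t'-t\quad(t\le t'),\qquad w(z')-w(z)\le(1-\alpha)(z'-z)\quad(z\le z'). \tag{3}$$

*Claim* C.1. Every continuous concave function $\Delta$ on $[0,1]$ that vanishes at both ends and has $\Delta'<1$ almost everywhere is the curve of some feature laws. If $\Delta$ is also smooth and strictly concave, the laws can be chosen to have continuous densities on $\mathbb R$ with a strict MLR.

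*Proof.* On $(0,1)$, let $P^1$ be uniform and let $P^0$ have density $1-\Delta'(1-x)$. The likelihood ratio is non-decreasing, and the test $x\ge1-t$ has true positive rate $t$ and benefit $\Delta(t)$. For the second statement, transform the feature by $\Phi^{-1}$. □

**Proof of Lemma 4.2.**

*Proof.* The function $G$ is concave on $[0,r]$ with unique maximizer $r$ there, and equals $kz$ for $z\le0$. So it is strictly increasing on $(-\infty,r]$. The function $w$ is either linear and non-decreasing, or a positive multiple of $G$. In either case,
$$z\le z'\ \text{ and }\ G(z)\le G(z')\quad\Longrightarrow\quad w(z)\le w(z'). \tag{4}$$

Let $t<t'$. If $Z(t')\le Z(t)$, then $w(Z(t'))\le w(Z(t))$ by (4). Otherwise (3) gives $w(Z(t'))-w(Z(t))\le(1-\alpha)(t'-t)$. In both cases $Q(t')-Q(t)\ge\alpha(t'-t)$. As $Q$ is continuous and fixes $0$ and $1$, it is an increasing homeomorphism.

The pair $(t,Z(t))$ is feasible and has rate $Q(t)$. Let $(t',z')$ be any other feasible pair with this rate, so that $z'\ne Z(t)$. By (2) we need only compare values of $G$. If $z'<Z(t)$, the other pair is strictly worse. If $z'>Z(t)=r$, it is no better and loses any tie.

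It remains to exclude the case $z'>Z(t)=\Delta(t)$ with $G(z')\ge G(\Delta(t))$. There (4) and (3) give
$$0\le t'-t=w(z')-w(\Delta(t))\le(1-\alpha)\big(\Delta(t')-\Delta(t)\big)\le(1-\alpha)(t'-t).$$
So $t'=t$, which contradicts $z'\le\Delta(t')$. □

**Proof of Lemma 4.3.**

*Proof.* By Lemma 4.2, $H=G\circ Z\circ Q^{-1}$ is continuous and vanishes at $0$ and $1$.

Take $q_0<q_1$, with best policies $(t_0,z_0)$ and $(t_1,z_1)$. Let $\bar q,\bar t,\bar z$ be the midpoints, and put $\bar G=(G(z_0)+G(z_1))/2$. For `EqOpt` and `DP`, let $z=\bar z$. For `DP+`, choose $z\in[0,\bar z]$ with $G(z)=\bar G$, which is possible because $G(\bar z)\ge\bar G\ge0$. In all cases
$$w(z)=\tfrac12\big(w(z_0)+w(z_1)\big),\qquad z\le\bar z\le\Delta(\bar t),\qquad G(z)\ge\bar G .$$
Thus $(\bar t,z)$ is feasible with rate $\bar q$, and $H(\bar q)\ge G(z)\ge\bar G$. With continuity, this proves concavity.

Suppose that $H$ is affine on $[q_0,q_1]$ and $z_0\ne z_1$. Then $H(\bar q)=G(z)=\bar G$ and $z\le\bar z<r$. Since $G$ is injective on $[0,r]$, the pair $(\bar t,z)$ is the best policy at rate $\bar q$. Lemma 4.2 gives $z=\Delta(\bar t)$, so $z=\bar z=\Delta(\bar t)$. Now $G(\bar z)=\bar G$, so $zF(z)$ is not strictly convex on $[0,r]$. Also $\Delta(\bar t)=\bar z\le(\Delta(t_0)+\Delta(t_1))/2$ with $t_0\ne t_1$, so $\Delta$ is not strictly concave. This contradicts Assumption 4.1. Hence $z_0=z_1$, and $H$ is constant on $[q_0,q_1]$.

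Finally, $F<1$ on $[0,r)$. Otherwise the convex function $zF(z)$ would equal $z$ on an interval ending at $r$. It would then be at least $z$ on all of $[0,r]$, contradicting $F(0+)=0$. So both $F$ and $G$ are strictly increasing on $[0,r]$, and $p=F\circ\zeta$ is a strictly increasing function of $H=G\circ\zeta$. □

**Proof of Lemma 4.5.**

*Proof.* By Lemma 4.3, $J=\{H\ge H(q^{\mathrm{UN}})\}$ is a closed interval. At each endpoint $H=H(q^{\mathrm{UN}})$. This follows from continuity at an interior endpoint, and from $H(0)=H(1)=0\le H(q^{\mathrm{UN}})$ otherwise. By concavity, $H$ is either constant on $J$ or strictly above this value throughout $(\ell,h)$.

If $A>0$, any $q\in J$ with $q>q^{\mathrm{UN}}$ would have $V(q)>V(q^{\mathrm{UN}})$. So $q^{\mathrm{UN}}=h$. The case $A<0$ is symmetric. □

**Proof of Lemma 4.6.**

*Proof.* Here $(t,z)\mapsto(t-w(z),z)$ is an invertible linear map that does not involve the costs. By (3), $t-w(\Delta(t))$ increases strictly from $0$ to $1$. The map therefore sends the graph of $\Delta$ to the graph of a continuous function $\delta$, and the convex region $\{0\le z\le\Delta(t)\}$ to $\{0\le z\le\delta(q)\}$. The graph contains no segment, so $\delta$ is strictly concave. Maximizing $G$ over $[0,\delta(q)]$ gives $\zeta=\min\{\delta,r\}$.

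If $\delta(q^{\mathrm{UN}})>r$, then $q^{\mathrm{UN}}$ is interior and $V$ has slope $A\ne0$ near it, which is impossible. So $z^{\mathrm{UN}}:=\zeta(q^{\mathrm{UN}})=\delta(q^{\mathrm{UN}})$, and $J=\{\zeta\ge z^{\mathrm{UN}}\}=\{\delta\ge z^{\mathrm{UN}}\}$.

By strict concavity, $\delta-z^{\mathrm{UN}}$ has the signs claimed in part 2. Applying $F$ preserves them provided that $F(z^{\mathrm{UN}})<1$. If $F(z^{\mathrm{UN}})=1$, the optimum would have $0<t<1$ and utility $At<\max\{0,A\}$. It would then be worse than a constant policy. □

### C.2. Proofs for Section 5

**Proof of Theorem 5.1.**

*Proof.* The optimal fair rates form the closed interval $\mathcal M=\arg\max V_n$. A positive combination of concave functions is constant on $\mathcal M$ only if each of them is affine there. By Lemma 4.3, each $H_s$, and hence each $p_s$, is constant on $\mathcal M$. This proves uniqueness. It also shows that $\mathcal M$ is contained in or disjoint from each $I_s$ and each $J_s$.

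Put $\underline q=\min_sq_s^{\mathrm{UN}}$ and $\overline q=\max_sq_s^{\mathrm{UN}}$. We use two facts.

(a) *$\mathcal M\subseteq[\underline q,\overline q]$.* Indeed, each $V_s$ strictly increases before $q_s^{\mathrm{UN}}$ and strictly decreases after it.

(b) *Each $q\in(\underline q,\overline q)$ lies in $\mathcal M$ for some composition.* Choose a supergradient $v_s$ of each $V_s$ at $q$. Some $v_s$ is positive and some is negative, so $\sum_sn_sv_s=0$ for some composition $n$. Then $0$ is a supergradient of $V_n$ at $q$.

*Part 1.* By concavity,
$$\mathcal M\subseteq(c,1]\iff\partial^+V_n(c)>0,\qquad \mathcal M\subseteq[0,c)\iff\partial^-V_n(c)<0. \tag{5}$$
The group is disincentivized exactly when $\mathcal M$ lies strictly on one side of $J_s$, and incentivized exactly when $\mathcal M\subseteq I_s$. Apply (5) and Lemma 4.5.

*Part 2.* All groups are disincentivized exactly when $\mathcal M$ misses $\bigcup_sJ_s$. This union contains $\underline q$ and $\overline q$, so by (a) this happens exactly when $\mathcal M$ lies in a gap. Then (5) gives the stated inequalities. A gap exists exactly when the union is disconnected. Every gap lies in $(\underline q,\overline q)$, so (b) supplies a composition for it.

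*Part 3.* If all groups are incentivized, then $\mathcal M\subseteq\bigcap_sI_s$. If all were majority-qualified, every point of $\mathcal M$ would be below every $h_s=q_s^{\mathrm{UN}}$, contradicting (a). Symmetrically, not all are majority-unqualified.

Conversely, pairwise intersection makes every $I_s$ nonempty and gives $\max_s\ell_s<\min_sh_s$. Any $q$ strictly between these numbers lies in every $I_s$. It is below the unconstrained rate of a majority-qualified group and above that of a majority-unqualified group. So (b) applies.

*Part 4.* If every group is strictly affected, $\mathcal M$ avoids all the window endpoints. There are at most $2K$ of them, including $\underline q$ and $\overline q$. They cut $[\underline q,\overline q]$ into at most $2K-1$ open intervals, and the pattern is constant on each.

For tightness, take `EqOpt`, costs uniform on $[0,1]$, a number $0<\eta<1/(4K+6)$, and
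$$\ell_s=\frac{2s-1}{2K+3},\qquad h_s=\frac{2s+2}{2K+3},\qquad \Delta_s(t)=\eta\min\Big\{\frac t{\ell_s},\frac{1-t}{1-h_s}\Big\}.$$
Claim C.1 applies. As $\overline\Delta_s<\frac12$, we have $r_s=\overline\Delta_s$ and $V_s(t)=A_st+B_s\Delta_s(t)(1-\Delta_s(t))$. The ratio $A_s/B_s$ takes every value in $(-1,\infty)$ as $\alpha_s$ varies. Choose
$$\frac{A_1}{B_1}=-\frac{\eta(1-2\eta)}{\ell_1},\qquad \frac{A_s}{B_s}=\frac{\eta(1-2\eta)}{1-h_s}\quad(s\ge2).$$
Then $V_1'(\ell_1)=0$, and $V_s'(h_s)=0$ for $s\ge2$. Hence $I_s=(\ell_s,h_s)$, $\underline q=\ell_1$ and $\overline q=h_K$. By (b), each of the $2K-1$ sets $\{1\},\{1,2\},\{2\},\dots,\{K-1,K\},\{K\}$ is incentivized under some composition while the other groups are disincentivized. □

**Proof of Theorem 5.2.**

*Proof.* Let $\widehat V(q)=Aq+k\delta(q)$ and $\widehat z=\delta(\widehat q)$. We first show that $z^{\mathrm{UN}}\le\widehat z$, a comparison that Zhang et al. obtain under their assumptions. If $z^{\mathrm{UN}}>\widehat z$, then $\widehat z<r$ and
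$$V(q^{\mathrm{UN}})=\widehat V(q^{\mathrm{UN}})-mz^{\mathrm{UN}}F(z^{\mathrm{UN}})<\widehat V(\widehat q)-m\widehat zF(\widehat z)=V(\widehat q),$$
a contradiction. By Lemma 4.6, each $J_s$ is thus an interval containing $\widehat J_s$. If $\bigcup_s\widehat J_s$ is connected, so is $\bigcup_sJ_s$, and Thm. 5.1(2) excludes every composition.

Conversely, suppose that a rate $c$ lies in no $\widehat J_s$ and has some $\widehat J_s$ on each side. Take costs uniform on $[0,\bar c]$ and let $\bar c\to\infty$. Eventually $r_s=\overline\Delta_s$, and $V_s\to\widehat V_s$ uniformly. The maximizer of $\widehat V_s$ is unique, so $z_s^{\mathrm{UN}}\to\widehat z_s>\delta_s(c)$. For large $\bar c$, the rate $c$ therefore lies in a gap of $\bigcup_sJ_s$. Apply Thm. 5.1(2). □

**Proof of Theorem 5.3.**

*Proof.* The function $R(z)=z(1-F(z))$ is not concave on $[0,r]$. Let $(z_1,z_2)$ be a component of the set on which it lies strictly below its least concave majorant on $[0,r]$. The majorant is affine there, with some slope $\sigma$. It is maximal at $r$, so $\sigma\ge0$. If $\sigma=0$ then $R(z_1)=R(r)$, contrary to the choice of $r$. Hence $\sigma>0$, and
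$$R(z)\le R(z_1)+\sigma(z-z_1)\qquad(0\le z\le z_2), \tag{6}$$
with equality at $z_1$ and $z_2$ and strict inequality between them. In particular $R(z)<R(z_2)$ for $z<z_2$, and $F(z_2)<1$.

Fix $\beta\in(z_2,1)$. Put
$$\mu_a=\mu/2,\qquad \mu_b=\mu,\qquad t_0=1-z_1/\mu,\qquad e_s=t_0-(z_2-z_1)/\mu_s,$$
with $\mu$ so large that $\beta e_s>z_2$ for both groups. Using Claim C.1, let
$$\Delta_s(t)=\min\{\beta t,\ z_2,\ z_1+\mu_s(t_0-t),\ \mu(1-t)\}.$$
Then $\Delta_s(e_s)=z_2$ and $\Delta_s(t_0)=z_1$. For small $\eta\ge0$, choose $\alpha_s$ so that $A_s/B_s=\sigma\mu_s-\eta>0$. Policies with $z<0$ are worse than the constant policy with the same $t$, so we ignore them.

First let $\eta=0$. By (6) and $z\le z_1+\mu_s(t_0-t)$,
$$U_s/B_s=\sigma\mu_st+R(z)\le\sigma\mu_st_0+R(z_1).$$
Equality holds at $(e_s,z_2)$ and at $(t_0,z_1)$. Every point of equality other than $(e_s,z_2)$ has $t\ge t_0$ and $z\le z_1$. Using $(t_0,z_1)$ for both groups is fair, so every optimal fair policy attains equality in both groups. Since $e_a\ne e_b$ and both are below $t_0$, it has $z_a,z_b\le z_1$.

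Now let $\eta>0$ be small. By compactness and uniform convergence of the objective, every optimal fair policy still has $z_a,z_b<z_2$. The unique unconstrained optimum of $\mathcal G_s$ is $(e_s,z_2)$. Indeed, points with $t>e_s$ lose more from the term $-\eta t$, and points with $t\le e_s$ are dominated in both terms of (1).

Both groups are therefore disincentivized. Their windows are the overlapping intervals $\{\Delta_s=z_2\}=[z_2/\beta,e_s]$. □

### C.3. Proofs for Section 6

Write $W_n=\sum_sn_sW_s$.

**Proof of Theorem 6.1.**

*Proof.* Let $q^*$ maximize $V_n$ and let $q^T$ maximize $W_n$. We claim that for every free rate $c$,
$$\operatorname{sign}(q^T-c)=\operatorname{sign}(q^*-c). \tag{7}$$
Near $c$ we have $W_n=V_n$. This function is strictly concave there, because each $\delta_s$ is strictly concave and each $G_s$ is concave and strictly increasing on $[0,r_s]$.

If $c$ maximizes $V_n$, it is therefore the only maximizer. Then $W_n(c)=V_n(c)>V_n(q)\ge W_n(q)$ for all $q\ne c$, so $q^T=q^*=c$. Otherwise all maximizers of $V_n$ lie on one side of $c$, say the right. For $c'$ slightly above $c$ and every $q\le c$,
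$$W_n(c')=V_n(c')>V_n(q)\ge W_n(q).$$
So $q^T>c$. The other side is symmetric, which proves (7).

A rate outside $\bigcup_sJ_s$ is free, since $\delta_s<z_s^{\mathrm{UN}}\le r_s$ near it. If either $q^T$ or $q^*$ is such a rate, (7) gives $q^T=q^*$. Part 1 now follows from Lemma 4.6.

For part 2, (7) shows that $q^T$ and $q^*$ have the same position relative to $\ell_s$ and $h_s$. If $\ell_s<h_s$, then $z_s^{\mathrm{UN}}<\delta_s\le r_s$ just to the right of $\ell_s$, so $I_s=(\ell_s,h_s)$. By Lemmas 4.5 and 4.6, the two policies move the manipulation probability of $\mathcal G_s$ in the same direction. □

**Proof of Theorem 6.2.**

*Proof.* By single-peakedness, all maximizers of $W_n$ lie in $[q_a^{\mathrm{UN}},q_b^{\mathrm{UN}}]$. For $x<y$ in this interval, $W_n(y)-W_n(x)$ has the sign of $\Gamma(x,y)-n_a/n_b$.

All maximizers exceed $c$ exactly when some $y>c$ is strictly better than every $x\le c$. By compactness, this is equivalent to $n_a/n_b<\underline\rho(c)$. In the same way, all maximizers are below $c$ exactly when $n_a/n_b>\overline\rho(c)$.

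The first statement follows from Lemma 4.6. For the second, note that $J_s$ contains an endpoint of $[q_a^{\mathrm{UN}},q_b^{\mathrm{UN}}]$. So if all maximizers avoid $J_s$, they all lie on the same side of it. □

**Proof of Theorem 6.3.**

*Proof.* We build an instance in which two thresholds tie for every $n_a\in E_+\cup E_-$, break each tie as required, and then perturb.

*Step 1: ties.* Take $u_+=u_-=1$ and costs uniform on $[0,\frac38]$. Temporarily let $\alpha_a=\alpha_b=\frac12$, so that $A_s=0$. With $r=\frac3{16}$ we have $R(z)=\frac3{32}-\frac83(z-r)^2$ on $[0,\frac38]$. Optimal fair thresholds therefore minimize
$$\Lambda_n(t)=n_a(\Delta_a(t)-r)^2+n_b(\Delta_b(t)-r)^2 .$$
Write $x=t-\frac12$. For $0<\mu\le0.01$, let
$$\Delta_a=\min\{\tfrac45t,\ r+\mu x,\ \tfrac45(1-t)\},\qquad \Delta_b=\tfrac14-x^2 .$$
For $|x|\le0.26$ we have $\Lambda_n=n_a\mu^2x^2+n_b(\frac1{16}-x^2)^2$, whose minimum is at most $\mu^2/16$. For $|x|>0.26$ we have $\Lambda_n\ge n_b(0.0051)^2$. Since $E_+\cup E_-$ is compact in $(0,1)$, we can fix $\mu$ so small that for every $n_a$ in this set the minimizers are exactly $x=\pm\xi(n_a)$, where
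$$\xi(n_a)=\Big(\frac1{16}-\frac{\mu^2n_a}{2n_b}\Big)^{1/2}\in\big(0,\tfrac14\big).$$
The function $\xi$ is continuous and injective.

*Step 2: breaking the ties.* Consider the closed set
$$Y=\{x:\tfrac14\le|x|\le\tfrac12\}\cup\xi(E_+)\cup(-\xi(E_-)),$$
and replace $\Delta_b$ by
$$\tfrac14-x^2+\operatorname{dist}(x,Y)^2=\min_{y\in Y}\big(\tfrac14-2xy+y^2\big).$$
This function is concave and at most $\frac5{16}$. It is unchanged on $Y$. Off $Y$ it is strictly larger than before, and there it already exceeded $r$. So $\Lambda_n$ is unchanged on $Y$ and strictly larger off $Y$.

For $n_a\in E_\pm$, the unique minimizer is now $x=\pm\xi(n_a)$. There $\Delta_b>r$, and $\Delta_a-r$ has sign $\pm$. Every unconstrained optimal threshold has benefit exactly $r$. The desired comparisons of benefits therefore hold strictly.

*Step 3: perturbation.* For $j\ge3$, set $\alpha_s=\frac12+\frac1j$ and replace $\Delta_s$ by
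$$(1-\tfrac1j)\,\mathcal B_j\Delta_s+\tfrac1j\,t(1-t),$$
where $\mathcal B_j$ is the Bernstein operator of degree $j$. This operator preserves concavity, endpoint values, and upper bounds on a function and its slope. The new curves are thus smooth and strictly concave, are at most $\frac5{16}$, and have slope below $1$ on $(0,1]$. By Claim C.1 they come from continuous densities with a strict MLR. Since $\frac5{16}<\frac38$, the function $zF(z)$ is convex on $[0,\overline\Delta_s]$. So the assumptions of Zhang et al. hold, and both groups are majority-qualified.

As $j\to\infty$, the curves and utilities converge uniformly to those of Step 2. Suppose that the conclusion failed for infinitely many $j$. Pass to a subsequence along which the offending $n_a$, the fair optimum and the unconstrained optima all converge. Their limits are optimal in the instance of Step 2, for some $n_a\in E_+\cup E_-$, and violate one of its strict comparisons. This is a contradiction. □

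### C.4. Proofs for Appendix B

**Proof of Proposition B.1.**

*Proof.* The feasible vectors of rates form a convex set. Between two optimal vectors every $V_s$ is affine, so the manipulation probabilities are unique by Lemma 4.3.

Suppose that all groups are disincentivized, and let the band $[c,c+\varepsilon]$ contain the optimal rates. Each group receives the point of the band nearest to $q_s^{\mathrm{UN}}$. This point lies outside $J_s$ only if the whole band does. If all windows were on one side of the band, sliding the band toward them would increase utility. So the band lies in a gap, which must be longer than $\varepsilon$.

Conversely, place a band $[c,c+\varepsilon]$ inside a gap. Let $y_s=c$ for groups whose window is on the left, and $y_s=c+\varepsilon$ for the others. Supergradients $v_s$ of $V_s$ at $y_s$ are negative for the former groups and positive for the latter. Choose a composition with $\sum_sn_sv_s=0$. For any rates $y_s'$ in any band $[c',c'+\varepsilon]$,
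$$\sum_sn_s\big(V_s(y_s')-V_s(y_s)\big)\le\sum_sn_sv_s(y_s'-y_s)\le(c'-c)\sum_sn_sv_s=0 .$$
So the rates $y_s$ are optimal, and each lies outside its window. □

**Proof of Proposition B.2.**

*Proof.* We use a standard bound from monopoly pricing (e.g., Hartline et al., 2008). A non-decreasing hazard rate makes the function $g$ of Appendix A non-decreasing, so $r\le z^\circ$. For $0<z<z^\circ$,
$$-\log(1-F(z))=\int_0^z\frac{f(y)}{1-F(y)}\,dy\le g(z)<1 .$$
By continuity $F(r)\le1-1/e$. Lemma 4.2 gives $p^{\mathcal C}\le F(r)$. □
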